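# Resolving the Convergence of On-Policy Temporal-Difference Learning: Only Affine Function Classes Are Safe

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy temporal-difference (TD) learning is the basic method for evaluating a policy. It converges in every environment when the function class is linear (Tsitsiklis and Van Roy, 1997), and it is a gradient flow for every function class when the environment is reversible (Ollivier, 2018). Brandfonbrener and Bruna (2020) left open the gap between these two regimes. We prove a converse to each.

Consider any analytic model with $k$ non-redundant parameters and at least four effective input dimensions. Suppose its function class is not affine. Then for every discount factor, every trace parameter $\lambda<1$, every smooth preconditioner and almost every initialization, some ergodic environment with at most $k+3$ states draws TD into an attracting limit cycle. This covers tanh networks of every depth and width, and for TD(0) it extends to the sampled algorithm. We also show that every non-reversible environment makes TD diverge for some model.

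## 1 Introduction

Much of reinforcement learning rests on value functions fitted by temporal-difference updates (Sutton, 1988). These updates bootstrap from the current estimate, so in general they do not descend any loss. Whether they converge depends on both the environment and the function class.

The simplest setting is on-policy evaluation, where states are sampled from the chain being evaluated. Tsitsiklis and Van Roy (1997) proved that TD then converges for every linear function class and every ergodic chain. They also designed a spiral-shaped class on which it diverges. Their example rules out a theorem for all nonlinear classes. It leaves room for a theorem about particular ones, such as generalized linear models, slightly curved classes or a well-chosen architecture.

**Question 1.1.** Which function classes make on-policy TD converge in every environment? Which environments make it converge for every function class?

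Ollivier (2018) showed that TD is a gradient flow when the chain is reversible. Brandfonbrener and Bruna (2020) obtained guarantees for homogeneous and well-conditioned models, and extended the spiral to every chain whose TD matrix has a non-real eigenvalue. They pointed out that these results do not close the gap between the linear and reversible regimes. In both spiral constructions the function class is designed around the environment. To answer the first question, one must take the class as given.

**Our Contributions.** We answer the first question for analytic models under two non-degeneracy assumptions: the only safe classes are the affine ones (Corollary 5.3). Any other class has attracting limit cycles near almost every parameter, for every discount factor (Theorem 5.2). No fixed change of coordinates or preconditioner prevents this. The cycles survive perturbation of the environment and, for TD(0), sampling noise (Corollary 5.10).

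We answer the second question in full: the safe environments are exactly the reversible ones (Theorem 6.1). This removes the spectral hypothesis of Brandfonbrener and Bruna (2020).

## 2 Related Works

**Counterexamples.** Baird (1995) showed that off-policy sampling can make even linear TD diverge. For fitted value iteration, Gordon (1995) related convergence and divergence to whether the fitting step expands the maximum norm. Our results concern on-policy semi-gradient updates. The closest works are Tsitsiklis and Van Roy (1997) and Brandfonbrener and Bruna (2020). We borrow two devices from the former: a three-state cycle as a source of rotation, and a spiral given by a matrix exponential.

**Convergence with Nonlinear Models.** Maei et al. (2009) obtain convergence by changing the algorithm. For TD itself, guarantees are known when a network stays close to its linearization (Cai et al., 2019; Agazzi and Lu, 2021; Cayci et al., 2021). In the mean-field regime, Zhang et al. (2020) bound the error in terms of a scaling parameter, and Settai et al. (2026) obtain stability from added noise. Li et al. (2026) give finite-sample guarantees for feature learning under TD. These results impose conditions relating the model to the environment, or allow an error term. We ask for a guarantee of the kind linear TD enjoys, in which one fixed model converges in all environments.

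## 3 Background

**Notations.** Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$. On a Riemannian manifold, $\alpha^\sharp$ is the vector field dual to a one-form $\alpha$. Submanifolds carry the induced metric. We use repeatedly that a real-analytic function on a connected open set either vanishes identically or is nonzero on an open set of full measure.

**Markov Reward Processes.** Fix a discount factor $\gamma\in(0,1)$ and a trace parameter $\lambda\in[0,1)$. A Markov reward process (MRP) has $n$ states, an irreducible transition matrix $P$ with stationary distribution $\mu$, and rewards $r\in\mathbb R^n$. State $s$ is presented to the learner as an input $x_s$. The true value function is $V^*=(I-\gamma P)^{-1}r$, so choosing $r$ amounts to choosing $V^*$. The *TD matrix* is
$$A=\operatorname{diag}(\mu)\,(I-\gamma\lambda P)^{-1}(I-\gamma P).$$
It satisfies $A+A^\top\succ0$ (Tsitsiklis and Van Roy, 1997).

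**Models.** A model is a real-analytic function $V:\Theta\times X\to\mathbb R$, where $\Theta\subseteq\mathbb R^k$ and $X\subseteq\mathbb R^d$ are open and connected. Write $v_x(\theta)=V(\theta,x)$ and $\phi_\theta(x)=\nabla_\theta V(\theta,x)$. The model is *affine* if
$$V(\theta,x)=V_0(x)+\beta(\theta)\cdot\chi(x)$$
for some $V_0$ and some maps $\beta,\chi$ with values in $\mathbb R^k$.

**Assumption 3.1.** For some $\theta$, the vectors $\phi_\theta(x)$, $x\in X$, span $\mathbb R^k$.

**Assumption 3.2.** For some $(\theta,x)$, the five vectors $\phi_\theta(x),\partial_{x_1}\phi_\theta(x),\dots,\partial_{x_4}\phi_\theta(x)$ are linearly independent.

The first assumption says that no parameter is redundant. The second says that the features vary in at least four input directions.

**TD Flow.** Let $V_\theta=(v_{x_s}(\theta))_{s\le n}$. A *preconditioner* is a smooth field $K(\theta)$ of symmetric positive definite matrices. The expected dynamics of TD($\lambda$) is
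$$\frac{d\theta}{dt}=K(\theta)\sum_s\,[A(V^*-V_\theta)]_s\,\phi_\theta(x_s).\tag{1}$$
Ordinary TD has $K=I$, and a change of coordinates amounts to a change of $K$. We give $\Theta$ the metric $K^{-1}$. Then (1) is the flow of $\alpha^\sharp$ for the *TD form*
$$\alpha=\sum_s\,[A(V^*-V_\theta)]_s\,dv_{x_s}.$$

While building examples we allow reducible chains, unnormalized positive stationary weights and repeated inputs. A disjoint union of chains then adds their TD forms. We remove these conveniences at the end.

## 4 Warmup Examples

We use two kinds of chains. An absorbing state with input $y$ contributes $(c-\kappa v_y)\,dv_y$, where $c\in\mathbb R$ and $\kappa>0$ are arbitrary.

A deterministic three-state cycle with unit weights has a circulant TD matrix. Its eigenvalues are $(1-\gamma\zeta)/(1-\gamma\lambda\zeta)$ for $\zeta^3=1$. In an orthonormal basis it therefore equals
$$A_3=\operatorname{diag}(a_0,\ aI+bJ),\qquad a_0>0,\quad a>0,\quad b\ne0.\tag{2}$$
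Here $b\neq0$ because $\gamma(1-\lambda)\ne0$.

**A Paraboloid.** Take $z\in\mathbb R^2$ and $K=I$. Let the three cyclic states have the value vector $(0,z)$ in the basis of (2), and let one absorbing state have the value $\|z\|^2$. Then
$$\dot z=(2c-a-2\kappa\|z\|^2)z-bJz.$$
For $2c>a$, every nonzero trajectory approaches a circle and rotates along it forever. The cycle of states supplies rotation and damping. Curvature lets the reward overcome the damping.

**A Curved Class without Cycles.** Take $V(\theta,x)=e^{\theta_1x}\cos(\theta_2x)$ with $\theta\in\mathbb R^2$ and $K=I$. Every $v_x$ is harmonic in $\theta$. Hence the divergence of (1) is $-\operatorname{tr}(\Phi^\top A\Phi)$, where $\Phi$ has rows $\phi_\theta(x_s)$. Unless the field vanishes identically, this is negative almost everywhere. By Bendixson's criterion, no MRP produces a periodic orbit.

So some dimension hypothesis, such as Assumption 3.2, is needed.

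## 5 Limit Cycles in Every Non-Affine Class

**Definition 5.1.** A vector field on a manifold *traps* $\theta_0$ if the trajectory from $\theta_0$ converges, within the manifold, to a nonconstant periodic orbit whose nontrivial Floquet multipliers lie in the open unit disc. A one-form $\alpha$ traps $\theta_0$ if $\alpha^\sharp$ does.

Trapping is preserved by small changes of $\theta_0$ and by changes of the field that are $C^1$-small on compact sets. We refer to this standard fact as *persistence*.

**Theorem 5.2.** Let $V$ be a non-affine model satisfying Assumptions 3.1 and 3.2. For almost every $\theta_0\in\Theta$, the following holds for every $\gamma\in(0,1)$, $\lambda\in[0,1)$, open neighborhood $O$ of $\theta_0$ and preconditioner on $O$.

There is an MRP with at most $k+3$ states, distinct inputs and positive transition probabilities for which (1) traps $\theta_0$ in $O$. The value estimates $V_{\theta(t)}$ do not converge.

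By persistence, the failure occurs on an open set of MRPs and initializations.

**Corollary 5.3.** Fix $\gamma$ and $\lambda$. Under Assumptions 3.1 and 3.2, the following are equivalent.

1. The model is affine.
2. There are a nonempty open set $O\subseteq\Theta$ and a preconditioner such that no MRP gives (1) a nonconstant periodic orbit in $O$.

*Proof.* Theorem 5.2 gives $2\Rightarrow1$. For an affine model, we may take $\beta$ to be the values at $k$ inputs with independent gradients. These are coordinates on some open set. With $K=(D\beta^\top D\beta)^{-1}$, the flow becomes linear TD,
$$\dot\beta=\Phi^\top A(V^*-V_0-\Phi\beta),$$
with constant $\Phi$. The motion is parallel to the row space of $\Phi$, where $\Phi^\top A\Phi$ has positive definite symmetric part. All solutions of this linear equation converge. ∎

### 5.1 Pinning: A General Lemma for Dynamical Systems

A heavily weighted absorbing state holds one prediction almost fixed. This removes one dimension from the dynamics.

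**Lemma 5.4.** Let $h$ be a smooth function on a Riemannian manifold $\mathcal M$, with $dh\ne0$ on $\mathcal N=\{h=0\}$. If the restriction of a smooth one-form $\alpha$ to $\mathcal N$ traps $\theta_0$, then $\alpha-\Lambda h\,dh$ traps $\theta_0$ on $\mathcal M$ for all large $\Lambda$.

Once the value at $y$ is fixed, states with inputs close to $y$ measure input derivatives of $V$. These derivatives can be combined linearly, which gives us the freedom we need.

**Definition 5.5.** Let $\mathcal M\subseteq\Theta$ be a submanifold. A smooth one-form on $\mathcal M$ is an *$n$-state form* if it is a $C^1_{\rm loc}$ limit of restrictions of TD forms with at most $n$ states. If $v_y$ is constant on $\mathcal M$, the functions $e\cdot\nabla_xV(\cdot,y)+c$, with $e\in\mathbb R^d$ and $c\in\mathbb R$, are called *free at $y$*.

The sum of an $n$-state form and an $m$-state form is an $(n+m)$-state form. With $a,b$ from (2), define the sector
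$$\mathcal S=\Big\{Q+sJ:\ Q=Q^\top\succ0,\ |s|\le\tfrac{|b|}{a}\sqrt{\det Q}\Big\}.$$
It is invariant under $M\mapsto L^\top ML$ for invertible $L$, and under adding positive semidefinite matrices.

**Lemma 5.6.** The following hold on a submanifold $\mathcal M$.

1. If $h$ is free, or $h=v_y+\text{const}$, then $(c-\kappa h)\,dh$ is a 1-state form for all $c\in\mathbb R$ and $\kappa>0$.
2. If $z_1,z_2$ are free at the same input, then $(q-Mz)\cdot dz$ is a 3-state form for all $q\in\mathbb R^2$ and $M\in\mathcal S$.
3. Let $h$ be as in Item 1, with $dh\neq0$ on $\{h=0\}$. If an $n$-state form traps $\theta_0$ on $\{h=0\}$, then an $(n+1)$-state form traps $\theta_0$ on $\mathcal M$.

Passing to the level set of such a function through $\theta_0$ is called *pinning* it. Both lemmas are proved in Appendix A.

### 5.2 Limit Cycles: Two-Dimensional Case

In the next two lemmas, $z=(z_1,z_2)$ are coordinates centered at $\theta_0$ on a surface with an arbitrary smooth metric. The proofs are in Appendix B.

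**Lemma 5.7.** Let $w=\frac12z^\top Hz+O(\|z\|^3)$ be smooth, with $H\succeq0$ and $H\ne0$. Then $\theta_0$ is trapped by some form
$$(q-Mz)\cdot dz+(c-\kappa w)\,dw,\qquad M\in\mathcal S,\ \kappa>0.$$

**Lemma 5.8.** For $i=1,2$, let $g_i=g_i(z_i)$ be smooth, with $g_i(0)=0$, $g_i'(0)=1$ and $g_i''(0)\ne0$. Then $\theta_0$ is trapped by some form
$$(q-Mz)\cdot dz+\sum_{i=1}^2(c_i-\kappa_ig_i)\,dg_i,\qquad M\in\mathcal S,\ \kappa_1,\kappa_2>0.$$

### 5.3 Limit Cycles: General Case

*Proof sketch for Theorem 5.2.* We pin $k-4$ values so that the remaining four-dimensional class is still not affine and has free coordinates. In these coordinates, the level sets of a generic $v_y$ are of one of three kinds.

- If they are curved, two more pins give a surface as in Lemma 5.7.
- If they are non-parallel hyperplanes, pinning $v_y$ frees a fractional linear function. An algebraic identity then leads back to Lemma 5.7.
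- If they are parallel hyperplanes, the functions $v_y$ are nonlinear ridge functions, and Lemma 5.8 applies.

The full proof is in Appendix C. ∎

**Example 5.9 (Neural networks).** Theorem 5.2 applies to every fully connected tanh network with biases, $d\ge4$ inputs, at least one hidden layer and an affine output layer. The depth and widths are arbitrary. Appendix D verifies the hypotheses.

The cycles also affect the online algorithm, which follows a single trajectory $s_0,s_1,\dots$ of the chain:
$$\theta_{t+1}=\theta_t+\eta_tK(\theta_t)\big(r(s_t)+\gamma V_{\theta_t}(s_{t+1})-V_{\theta_t}(s_t)\big)\phi_{\theta_t}(x_{s_t}).\tag{3}$$

**Corollary 5.10.** Take $\lambda=0$, and let $\theta_0$ and the MRP be as in Theorem 5.2. For every $\delta>0$ there is $\epsilon>0$ with the following property. If the step sizes are non-increasing, $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2\le\epsilon$, then with probability at least $1-\delta$ the estimates $V_{\theta_t}$ produced by (3) do not converge.

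## 6 The Role of Reversibility: A Second Converse

We now fix the environment and let the model vary. Only the values of the model at the $n$ states matter here.

**Theorem 6.1.** Fix $\gamma\in(0,1)$, $\lambda\in[0,1)$ and an MRP with distinct inputs.

1. If the chain is reversible, then for every model, every trajectory of (1) with compact closure in $\Theta$ converges.
2. If it is not reversible, there is a one-parameter model for which, from every initialization, $\|V_{\theta(t)}\|\to\infty$ as $t$ approaches the end of the interval of existence.

Item 1 is essentially due to Ollivier (2018). Brandfonbrener and Bruna (2020) proved Item 2 for $\lambda=0$ when $A$ has a non-real eigenvalue. That condition fails, for example, for all small perturbations of a reversible chain whose TD matrix has simple eigenvalues.

*Proof.* We have $A=\operatorname{diag}(\mu)f(P)$ for the invertible Möbius map $f(t)=(1-\gamma t)/(1-\gamma\lambda t)$. So $A$ is symmetric exactly when $P$ is self-adjoint in $L^2(\mu)$, that is, when the chain is reversible. In that case (1) is the gradient flow of the analytic function $\frac12(V_\theta-V^*)^\top A(V_\theta-V^*)$. Relatively compact trajectories of such flows converge (Łojasiewicz, 1984).

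Otherwise, let $C=A^{-\top}$ and $S=C^\top-C\ne0$. Then $\operatorname{tr}(CS)=\frac12\|S\|_F^2>0$. For small $\epsilon>0$, the matrix $B=C(S-\epsilon I)$ has positive trace, and hence an eigenvalue with positive real part. Choose $e_0\ne0$ in a corresponding real invariant line or plane. Set $e(\theta)=\exp(\theta B)e_0$ and $V_\theta=V^*+e(\theta)$, extended to other inputs by polynomial interpolation.

Since $A^\top B=S-\epsilon I$ and $S$ is antisymmetric,
$$\dot\theta=-K(\theta)\,e(\theta)^\top B^\top A\,e(\theta)=\epsilon K(\theta)\|e(\theta)\|^2>0.$$
Thus $\theta\to+\infty$ and $\|e(\theta)\|\to\infty$. ∎

## 7 Conclusion and Future Directions

Among the models considered here, a convergence guarantee for all environments forces the function class to be affine. A guarantee for all function classes forces the environment to be reversible.

Theorem 5.2 is a worst-case result. Its environment depends on the initialization, its cycle may be small, and its true value function need not belong to the class. It does not cover non-smooth models, redundant parameters or inputs of dimension below four. It would be interesting to classify the low-dimensional exceptions, and to determine which classes are safe when the true value function is assumed to be realizable.

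## A Preliminary Lemmas

**Proof for Lemma 5.4.** Put $\epsilon=1/\Lambda$. After rescaling time, the field is $-h\nabla h+\epsilon\alpha^\sharp$. At $\epsilon=0$, the manifold $\mathcal N$ consists of equilibria. The one nonzero eigenvalue at each of them is $-\|\nabla h\|^2$, with eigenvector $\nabla h\perp\mathcal N$.

Take a compact piece of $\mathcal N$ whose interior contains the trajectory of $\theta_0$ and its limit cycle. Fenichel's theorem (1979, Theorem 9.1) gives the following for small $\epsilon>0$.

- The piece persists as a locally invariant, exponentially attracting manifold $\mathcal N_\epsilon$.
- A neighborhood of $\mathcal N_\epsilon$ is foliated by stable fibers that depend continuously on $\epsilon$. Each point is asymptotic to the trajectory of the base point of its fiber, as long as that trajectory stays in the piece.
- The field on $\mathcal N_\epsilon$, divided by $\epsilon$, converges in $C^1$ to the projection of $\alpha^\sharp$ onto $T\mathcal N$ along $\nabla h$.

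This projection is orthogonal, so the limit field is $(\alpha|_{\mathcal N})^\sharp$. The base point of the fiber through $\theta_0$ tends to $\theta_0$. By persistence, it is trapped on $\mathcal N_\epsilon$. The additional Floquet multiplier is the normal one, which is contracting. ∎

**Proof for Lemma 5.6.** Consider any $n$-state chain with TD matrix $A$, any $h^*\in\mathbb R^n$, and functions $h_s=e_s\cdot\nabla_xV(\cdot,y)+c_s$ that are free at $y$. Give state $s$ the input $y+\epsilon e_s$ and the true value $v_y+\epsilon(h_s^*-c_s)$, where $v_y$ denotes the constant value on $\mathcal M$. Multiply the weights by $\epsilon^{-2}$.

On $\mathcal M$ we have $v_{y+\epsilon e_s}=v_y+\epsilon(h_s^\epsilon-c_s)$, with $h_s^\epsilon\to h_s$ in $C^2_{\rm loc}$. The restricted TD form is $\sum_s[A(h^*-h^\epsilon)]_s\,dh_s^\epsilon$. Therefore
$$\sum_s[A(h^*-h)]_s\,dh_s\tag{4}$$
is an $n$-state form.

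*Item 1.* Use an absorbing state, either directly or through (4).

*Item 2.* Apply (4) to the three-state cycle with $h=Ez$, where $E\in\mathbb R^{3\times2}$. In the basis of (2), let $m^\top$ be the first row of $E$ and let $L$ be the remaining $2\times2$ block. The form is $(E^\top A_3h^*-E^\top A_3Ez)\cdot dz$, and
$$E^\top A_3E=a_0mm^\top+aL^\top L+b(\det L)J.$$
Let $M=Q+sJ\in\mathcal S$. By the intermediate value theorem, we can choose $m$ so that $Q_1=Q-a_0mm^\top\succeq0$ and $\det Q_1=(as/b)^2$. Choose $L$ with $aL^\top L=Q_1$. Then $|b\det L|=|s|$, and reflecting $L$ if necessary gives $E^\top A_3E=M$. Since $M$ is invertible, $E$ has rank two. Hence $E^\top A_3h^*=q$ has a solution.

*Item 3.* By persistence, the restriction of an actual TD form $\alpha$ with at most $n$ states traps $\theta_0$ on $\{h=0\}$. By Item 1, $\alpha-\Lambda h\,dh$ is an $(n+1)$-state form on $\mathcal M$. Apply Lemma 5.4. ∎

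**Lemma A.1.** Let $N:\mathbb R^2\to\mathbb R^2$ be a polynomial map with $N(0)=0$ and $DN(0)=0$, and let $\omega\ne0$. Suppose
$$\ell:=\Delta(\operatorname{div}N)(0)+\omega^{-1}\,\nabla(\operatorname{div}N)(0)^\top J\,\Delta N(0)<0.$$
For every sufficiently small $\tau>0$, there is $q$ such that $\dot\xi=q+(\tau I+\omega J)\xi+N(\xi)$ traps the origin.

*Proof.* For $N=(f,g)$, expanding the definition gives
$$\ell=f_{111}+f_{122}+g_{112}+g_{222}+\omega^{-1}\big[f_{12}(f_{11}+f_{22})-g_{12}(g_{11}+g_{22})-f_{11}g_{11}+f_{22}g_{22}\big].$$
This is $16$ times the cubic coefficient of the Hopf normal form (Guckenheimer and Holmes, 1983, Theorem 3.4.2 and formula (3.4.11)). Since it is negative, the bifurcation is supercritical. For $q=0$ and small $\tau>0$, there is a hyperbolic attracting cycle whose basin contains a punctured neighborhood of $0$.

Choose a small closed disc about $0$ whose boundary lies in this basin, and on which the symmetric part of the Jacobian is at least $\frac\tau2I$. For small $q\ne0$, every boundary point is still trapped. Along the trajectory from $0$, we have $\frac{d}{dt}\|\dot\xi\|^2\ge\tau\|\dot\xi\|^2$ inside the disc, and $\dot\xi(0)=q\ne0$. The field is bounded on the disc, so this trajectory reaches the boundary. ∎

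## B Proofs for the Two-Dimensional Case

Let $K(z)$ be the inverse of the metric, and let $K_0=K(0)$.

**Proof for Lemma 5.7.** After a linear change of coordinates, $K_0=I$ and $H=\operatorname{diag}(h_1,h_2)$ with $h_1>0$ and $h_2\ge0$. Set
$$B_0=\operatorname{diag}(1,-1)+2J,\qquad N(\xi)=-\tfrac12(\xi^\top H\xi)H\xi.$$
The matrix $B_0$ has trace $0$ and determinant $3$, so it is conjugate to $\sqrt3J$. The map $N$ is homogeneous of degree three, and
$$\operatorname{div}N=-\|H\xi\|^2-\tfrac12(\operatorname{tr}H)\,\xi^\top H\xi$$
is a nonzero, nonpositive quadratic form. Both properties survive the conjugation, so $\ell<0$. By Lemma A.1, there are $\tau\in(0,1)$ and $q_0$ such that
$$\dot\xi=q_0+(B_0+\tau I)\xi+N(\xi)\tag{5}$$
traps the origin.

Let
$$M=cH-B_0-\tau I=\operatorname{diag}(ch_1-1-\tau,\ ch_2+1-\tau)-2J.$$
As $c\to\infty$, the symmetric part becomes positive definite and its determinant tends to infinity. Fix $c$ large enough that $M\in\mathcal S$.

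Take $q=\kappa^{-1/2}q_0$ and substitute $z=\kappa^{-1/2}\xi$. The flow of the form in the lemma becomes
$$\dot\xi=K(z)\big[q_0-M\xi+(c-\kappa w(z))\,\kappa^{1/2}\nabla w(z)\big].$$
As $\kappa\to\infty$, this converges to (5) in $C^1_{\rm loc}(\mathbb R^2)$. Persistence finishes the proof. ∎

**Proof for Lemma 5.8.** For $\kappa_i\in(0,1)$, define
$$U_i(t)=\frac{1-\kappa_i}2t^2+\frac{\kappa_i}2g_i(t)^2-\frac{g_i(t)-t}{g_i''(0)}.$$
Then $U_i'(0)=U_i''(0)=0$ and $U_i'''(0)=3\kappa_ig_i''(0)-g_i'''(0)/g_i''(0)$. Choose $\kappa_i$ so that $p_i:=U_i'''(0)/2\ne0$.

For any $q_0\in\mathbb R^2$ and $B\in\mathbb R^{2\times2}$, consider the form
$$-dU_1(z_1)-dU_2(z_2)+\big(K_0^{-1}(\epsilon^2q_0+\epsilon Bz)\big)\cdot dz.$$
It has the required shape, with $M=\operatorname{diag}(1-\kappa_1,1-\kappa_2)-\epsilon K_0^{-1}B$. This matrix lies in $\mathcal S$ for small $\epsilon>0$. Substitute $z=\epsilon\xi$ and use $\epsilon t$ as time. As $\epsilon\to0$, the field converges in $C^1_{\rm loc}$ to
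$$\dot\xi=q_0+B\xi+N(\xi),\qquad N(\xi)=-K_0\,(p_1\xi_1^2,\ p_2\xi_2^2)^\top.\tag{6}$$
By persistence, it suffices to choose $q_0$ and $B$ so that (6) traps the origin.

We have $\operatorname{div}N=m\cdot\xi$, where $m_i=-2(K_0)_{ii}p_i\ne0$. For symmetric $\Sigma$, put $\bar N(\Sigma)=-K_0(p_1\Sigma_{11},p_2\Sigma_{22})^\top$. Change variables by $\xi=L\zeta$ and let $\Sigma=LL^\top$. The new nonlinearity $L^{-1}N(L\zeta)$ has divergence $(L^\top m)\cdot\zeta$ and Laplacian $2L^{-1}\bar N(\Sigma)$. Using $L^\top JL=(\det L)J$, we obtain
$$\ell=\frac{2}{\omega\det L}\,\pi(\Sigma),\qquad \pi(\Sigma):=m^\top\Sigma J\bar N(\Sigma).$$

The polynomial $\pi$ is not identically zero, because
$$\pi(\xi\xi^\top)=-(m\cdot\xi)\big[p_1\xi_1^2\,\xi^\top JK_0e_1+p_2\xi_2^2\,\xi^\top JK_0e_2\big],$$
and the two terms in brackets are nonzero and share no monomial. Hence $\pi(\Sigma)\ne0$ for some $\Sigma\succ0$. Take $L=\Sigma^{1/2}$ and choose $\omega=\pm1$ so that $\ell<0$. Lemma A.1 now provides $q_0$ and $B=L(\tau I+\omega J)L^{-1}$. ∎

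## C Proof for Theorem 5.2

### C.1 Reduction to Four Dimensions

The parameters at which both assumptions hold form an open dense set. Near one of them, choose $k$ inputs with independent gradients, and use their values $\beta$ as local coordinates. If every $v_y$ were affine in $\beta$ there, analytic continuation would make the model affine. So some $v_y$ has a nonzero Hessian in $\beta$ at a point $\theta_1$ where both assumptions hold. Subtracting its linear part gives a finite linear combination $w_0$ of functions $v_y$ with
$$\nabla w_0(\theta_1)=0,\qquad H_0:=\nabla^2w_0(\theta_1)\ne0.$$

Write $\phi=\phi_{\theta_1}$. We choose inputs $x,y_1,\dots,y_{k-5}$ such that:

- the vectors $\phi(x),\partial_{x_1}\phi(x),\dots,\partial_{x_4}\phi(x),\phi(y_1),\dots,\phi(y_{k-5})$ form a basis;
- the quadratic form $H_0$ is nonzero on the four-dimensional space $T=\{\phi(x),\phi(y_1),\dots,\phi(y_{k-5})\}^\perp$.

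Choose them one at a time, beginning with $x$ in the open set where Assumption 3.2 holds. A nonzero quadratic form vanishes on at most two hyperplanes, since each gives a linear factor. At each step, both requirements are therefore preserved if the new feature vector avoids finitely many proper subspaces of $\mathbb R^k$. By Assumption 3.1 and analyticity, this excludes only a null set of inputs.

Let $u_i=\partial_{x_i}V(\cdot,x)$ for $i\le4$. The map
$$\theta\mapsto(v_x,v_{y_1},\dots,v_{y_{k-5}},u_1,\dots,u_4)$$
has an analytic Jacobian determinant $D(\theta)$, with $D(\theta_1)\ne0$. Wherever $D\ne0$, use it as a coordinate system and define
$$\psi(y,\theta)=\nabla_uv_y,\qquad G(y,\theta)=\nabla_u^2v_y,\qquad R=\|\psi\|^2I-\psi\psi^\top.$$
Let $\partial_y\psi$ be the $4\times4$ matrix of derivatives of $\psi$ in the first four input coordinates.

By Cramer's rule, any polynomial in $\psi$, $\partial_y\psi$ and $G$ becomes analytic on $X\times\Theta$ after multiplication by a power of $D$. It therefore vanishes identically or is nonzero almost everywhere.

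At $y=x$ we have $\partial_y\psi=I$. Also $G\not\equiv0$, because the $u$-Hessian of $w_0$ at $\theta_1$ is $H_0|_T\ne0$. Hence, for almost every $(y,\theta)$,
$$D\ne0,\qquad\psi\ne0,\qquad\det\partial_y\psi\ne0,\qquad G\ne0.\tag{7}$$
Moreover, one of the following holds.

- **Case 1.** $RGR\ne0$ almost everywhere.
- **Case 2.** $RGR\equiv0$, and $RG\ne0$ almost everywhere.
- **Case 3.** $RG\equiv0$.

By Fubini's theorem, for almost every $\theta_0$ there is an input $y$ such that (7), and the inequality of the relevant case, hold at $(y,\theta_0)$. Fix such a pair. Nothing so far depends on $\gamma$, $\lambda$, $K$ or $O$.

Pin the $k-4$ functions $v_x,v_{y_1},\dots,v_{y_{k-5}}$. In a small neighborhood of $\theta_0$ inside $O$, this gives a four-dimensional manifold $\mathcal N$ with coordinates $u$. Every affine function of $u$ is free at $x$ on $\mathcal N$. We may therefore center $u$ at $\theta_0$ and change it linearly.

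### C.2 Reduction to a Surface

In each case we use two more pins to reach a surface on which a 5-state form traps $\theta_0$. Write $z=(u_1,u_2)$.

**Case 1.** At $(y,\theta_0)$, the form $G$ is nonzero on the three-dimensional space $\psi^\perp$. Among three eigenvalues that are not all zero, there are two that are not both zero and do not have opposite signs. So $G$ is nonzero and semidefinite on some plane $\Pi\subset\psi^\perp$.

Choose coordinates with $\psi=e_4$ and $\Pi=\{u_3=u_4=0\}$. Pin $v_y$ and $u_3$. The resulting surface is a graph
$$u_4=-\tfrac12z^\top(G|_\Pi)z+O(\|z\|^3).$$
For one choice of sign, the free function $w=\pm u_4$ satisfies the hypothesis of Lemma 5.7. By Lemma 5.6, the resulting trapping form is a 4-state form.

**Case 2.** Choose coordinates with $\psi(y,\theta_0)=e_4$, and write $\bar u=(u_1,u_2,u_3)$. For $(y',c)$ near $(y,v_y(\theta_0))$, the level set $\{v_{y'}=c\}$ in $\mathcal N$ is locally an analytic graph $u_4=f(y',c,\bar u)$. Differentiate
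$$v_{y'}\big(\bar u,f(y',c,\bar u)\big)=c\tag{8}$$
twice in $\bar u$. Since $RGR\equiv0$, we get $\nabla^2_{\bar u}f=0$. Thus $f$ is affine in $\bar u$, and so are its derivatives in $c$ and $y'$. In particular, the level set of $v_y$ through $\theta_0$ is $\{u_4=0\}$.

Pin $v_y$. Differentiating (8) in $c$ shows that on $\{u_4=0\}$,
$$\partial_{u_4}v_y=\frac1{1-l\cdot\bar u}$$
for some $l\in\mathbb R^3$. At $\theta_0$ this gives $G_{j4}=l_j$ for $j\le3$. The upper $3\times3$ block of $G$ vanishes and $RG\ne0$, so $l\ne0$. Change $\bar u$ linearly so that $l\cdot\bar u=u_1$.

Next, differentiate (8) in the $i$-th coordinate of $y'$. On $\{u_4=0\}$, this expresses $\partial_{x_i}V(\cdot,y)$ as an affine function of $\bar u$ divided by $1-u_1$. After subtracting its value at $\theta_0$, it equals
$$\frac{l^{(i)}\cdot\bar u}{1-u_1},$$
where $l^{(i)}$ is its $\bar u$-gradient at $\theta_0$. The vectors $l^{(1)},\dots,l^{(4)}$ span $\mathbb R^3$, because $\partial_y\psi$ is invertible. Hence $h=u_1/(1-u_1)$ is free at $y$.

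Pin $u_3$ and put
$$w=h-u_1=\frac{u_1^2}{1-u_1}=u_1h.$$
This function satisfies the hypothesis of Lemma 5.7. From $w^2=h^2+u_1^2-2w$ we obtain
$$(c-\kappa w)\,dw=(c+\kappa-\kappa h)\,dh-(c+\kappa+\kappa u_1)\,du_1.$$
The first term is a 1-state form. The second can be absorbed into $(q-Mz)\cdot dz$, since $M+\kappa e_1e_1^\top\in\mathcal S$. So the trapping form of Lemma 5.7 is again a 4-state form.

**Case 3.** The $u$-derivative of $\psi/\|\psi\|$ is $RG/\|\psi\|^3=0$. Thus, whenever (7) holds at $(y',\theta_0)$, the function $v_{y'}$ depends near $\theta_0$ in $\mathcal N$ only on $\psi(y',\theta_0)\cdot u$.

Condition (7) is open and $\partial_y\psi$ is invertible. So some $y'$ near $y$ satisfies (7) with $\psi(y',\theta_0)$ not parallel to $\psi(y,\theta_0)$. Choose coordinates with $\psi(y,\theta_0)=e_1$ and $\psi(y',\theta_0)=e_2$, and pin $u_3$ and $u_4$.

Up to additive constants, $v_y=g_1(u_1)$ and $v_{y'}=g_2(u_2)$, with $g_i(0)=0$ and $g_i'(0)=1$. Since $G\ne0$, also $g_i''(0)\ne0$. Lemmas 5.8 and 5.6 give a 5-state form that traps $\theta_0$.

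### C.3 Construction of the MRP

We have used $k-2$ pins. Each is a value or a free function on the preceding manifold, with nonzero differential near $\theta_0$. Apply Item 3 of Lemma 5.6 to them in reverse order. This gives a $(k+3)$-state form that traps $\theta_0$ in $O$. By persistence, so does an actual TD form with at most $k+3$ states.

Normalizing $\mu$ only rescales time. Replace $P$ by $(1-\epsilon)P+\epsilon\mathbf 1\mu^\top$, which has positive entries and the same stationary distribution. Keep $V^*$ fixed and define $r=(I-\gamma P)V^*$. Finally, perturb the inputs so that they are distinct. By persistence, $\theta_0$ is still trapped when these changes are small.

It remains to show that $V_\theta$ is not constant along the cycle. Let $g=A(V^*-V_\theta)$, and let $\Phi$ have rows $\phi_\theta(x_s)$. On the cycle, $\dot\theta=K\Phi^\top g\ne0$, so
$$g^\top\frac{dV_\theta}{dt}=g^\top\Phi K\Phi^\top g>0.$$
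Hence $V_\theta$ is nonconstant there, and $V_{\theta(t)}$ does not converge. ∎

## D Proofs for Neural Networks and Sampled Updates

**Proof for Example 5.9.** We take $\Theta=\mathbb R^k$ and $X=\mathbb R^d$.

*Assumption 3.1.* Fefferman (1994) proved that two tanh networks with weights outside a fixed null set compute the same function only if they differ by permutations and sign changes of hidden units. His networks rescale the activation and also apply it at the output. Both changes are invertible, so the result applies here.

Suppose the span of the features had maximal dimension $m<k$. Near a parameter attaining $m$, choose $m$ inputs with independent gradients. Every $v_x$ is then locally constant on the $(k-m)$-dimensional level sets of their values. By Fubini's theorem, one connected level set contains infinitely many parameters outside the null set. This contradicts Fefferman's theorem.

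*Assumption 3.2.* The components of $\phi_\theta(x)$ belonging to the bias and weights of one first-layer unit are $g(x)(1,x)$, where $g$ is the derivative of $V$ in that bias. Their $x_i$-derivatives are $\partial_ig(x)(1,x)+g(x)(0,e_i)$. These $d+1$ vectors are independent wherever $g(x)\ne0$. This holds, for instance, when all weights are positive.

*The model is not affine.* The class contains $x\mapsto\sigma(tx_1)$ for all $t\in\mathbb R$, where $\sigma$ is an iterate of tanh. A finite-dimensional space containing these functions would contain all their $t$-derivatives at $0$, namely $\sigma^{(j)}(0)x_1^j$. Infinitely many of these are nonzero, since $\sigma$ is analytic and not a polynomial. ∎

**Proof for Corollary 5.10.** We use the Poisson equation method of Benveniste et al. (1990).

Let $\Gamma$ be the limit cycle, and let $\mathcal K\subset O$ be a compact neighborhood of $\Gamma$ and the trajectory from $\theta_0$. Since $\Gamma$ is attracting and $V_\theta$ is nonconstant on it, there are $\rho,T,c>0$ with the following properties.

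- Every solution of (1) starting at $\theta_0$, or within $\rho$ of $\Gamma$, stays at distance at least $\rho$ from the complement of $\mathcal K$. It lies within $\rho/2$ of $\Gamma$ at all times $t\ge T$.
- For every solution starting within $\rho$ of $\Gamma$, the set $\{V_{\theta(t)}:0\le t\le T\}$ has diameter at least $c$.

Write (3) as $\theta_{t+1}=\theta_t+\eta_tf(\theta_t,Y_t)$, where $Y_t=(s_t,s_{t+1})$ is a finite irreducible chain with transition operator $\mathcal P$. Multiply $f$ by a smooth compactly supported cutoff equal to $1$ on $\mathcal K$. The stationary mean $F$ of $f$ agrees with (1) on $\mathcal K$.

The Poisson equation $f-F=\nu-\mathcal P\nu$ has a solution $\nu$ that is bounded and Lipschitz in $\theta$. Hence
$$f(\theta_t,Y_t)-F(\theta_t)=\big[\nu(\theta_t,Y_{t+1})-\mathcal P\nu(\theta_t,Y_t)\big]+\big[\nu(\theta_t,Y_t)-\nu(\theta_t,Y_{t+1})\big].$$
The first bracket is a bounded martingale difference. By summation by parts, the $\eta_t$-weighted partial sums of the second are $O(\eta_0+\sum_t\eta_t^2)$. For $\epsilon,\delta\le1$, Doob's inequality gives, with probability at least $1-\delta$,
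$$\sup_j\Big\|\sum_{t<j}\eta_t\big(f(\theta_t,Y_t)-F(\theta_t)\big)\Big\|=O\big(\sqrt{\epsilon/\delta}\big).$$

Split the steps into consecutive blocks with total step size between $T$ and $T+1$. There are infinitely many blocks. On the event above, Grönwall's inequality shows that within each block, the iterates stay within $O(\sqrt{\epsilon/\delta})$ of the solution of $\dot\theta=F(\theta)$ started at the block's first iterate.

For small $\epsilon$, induction shows that all iterates lie in $\mathcal K$, so the cutoff has no effect. It also shows that every block after the first starts within $\rho$ of $\Gamma$. In each such block the value estimates have diameter at least $c/2$, so they do not converge. ∎
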